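# The Price of Discovering Value-Preserving Structure in Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry lowers the dimension of a control problem, but a learner that must find the symmetry pays for the search with data. We determine this price for controlled diffusions on a compact $d$-dimensional manifold with $m$-dimensional actions. The drift and reward are unknown and Lipschitz. The diffusion matrix is unknown, elliptic and independent of the action, and has $\ell$ bounded derivatives. The system is invariant under an unknown group of nonlinear transformations whose quotient has dimension $D$. When the transformations act affinely on actions, the minimax length of one continuously observed trajectory needed to find an $\varepsilon$-optimal policy is $\varepsilon^{-\kappa+o(1)}$, where
$$\kappa=\max\Big\{D+m+2,\ \frac{d-2}{\ell+1}\Big\}.$$
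Unrestricted action maps add a third term, $\min(m,d)+m+2$. The first term is the exponent for a learner that is given the symmetry, so we obtain exact thresholds at which discovery stops being free. The upper bounds hold on every compact connected manifold without boundary, for a single learner that knows neither $D$ nor $\ell$, and they degrade linearly when the symmetry is approximate. The matching lower bounds hold on the torus.

## 1 Introduction

Reinforcement learning (RL) on continuous spaces needs an amount of data that is exponential in the dimension. A symmetry replaces the state space by a smaller quotient. When the group is given, the gain has been quantified for regression (Tahmasebi and Jegelka, 2023) and for Markov decision processes (Mazouz et al., 2026). Zhang, Yu and Lan (2026) propose to *discover* nonlinear value-preserving transformations of a controlled diffusion. They derive the determining equations, prove exact and approximate invariance of the value, and state a consistency result that presupposes a consistent estimate of the whole model. This leaves open the question on which the approach depends: does a symmetry that must be learned from the same trajectory still save data, and how much?

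Existing guarantees for discovery start from a supplied family of transformations. Christie and Aston (2024) adapt to an unknown subgroup of a group whose action is known. Soleymani et al. (2026) search the subgroups of a known finite group. Tahmasebi and Weber (2026) identify dynamics over a fixed feature class, with the group drawn from a given family. If the transformations are arbitrary diffeomorphisms, finding them is itself a nonparametric problem in dimension $d$. Guarantees for learning controlled diffusions (Jin et al., 2025; Mou, 2026) do not address it.

Our learner, **NGSD** (Noise-Guided Structure Discovery), starts from the noise. Every value-preserving transformation is an isometry of the metric defined by the diffusion matrix, and quadratic variation reveals this matrix along the path. A path of duration $T$ leaves holes of size $\delta\approx T^{-1/(d-2)}$. We show that the isometries can nevertheless be confined to a list of polynomial length, with accuracy about $\delta^{\ell+1}$. This is a factor $\delta$ better than interpolation of the matrix provides. The list yields a small policy class, which is searched using a model that is only $\sqrt\varepsilon$-accurate.

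We prove that the minimax suboptimality after time $T$ is $T^{-1/\kappa+o(1)}$, with the following exponents.

| Structure | Exponent $\kappa$ |
|---|---|
| None | $d+m+2$ |
| Given to the learner | $\kappa^0=D+m+2$ |
| Unknown, affine action maps | $\kappa^{\rm aff}=\max\{\kappa^0,\ (d-2)/(\ell+1)\}$ |
| Unknown, arbitrary action maps | $\kappa^{\rm all}=\max\{\kappa^{\rm aff},\ \min(m,d)+m+2\}$ |

For example, take $d=30$ and $D=m=1$. The exponent is $33$ without symmetry and $4$ with a given symmetry. With an unknown symmetry it is $14$ for $\ell=1$, $7$ for $\ell=3$, and $4$ for $\ell\ge6$. To our knowledge, these are the first matching upper and lower bounds for discovering nonlinear symmetries of controlled diffusions.

## 2 Preliminaries

**Controlled Diffusions and Generators.** Let $\mathcal S\subset\mathbb R^N$ be a known compact connected smooth manifold without boundary, of dimension $d\ge3$. It carries the induced distance $\operatorname{dist}$ and the volume $dx$, of total mass one. Write $\iota$ for the inclusion into $\mathbb R^N$. Let $\mathcal A=[0,1]^m$ with $m\ge1$, and let $\mathcal A_t$ be a fixed $t$-net with $O(t^{-m})$ points.

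A diffusion matrix is a field $Q$ of positive symmetric operators on the tangent spaces. The metric $Q^{-1}$ has volume density $\rho_Q=(\det Q)^{-1/2}$, Laplacian $\Delta_Qf=\rho_Q^{-1}\operatorname{div}(\rho_QQ\nabla f)$, and isometry group $\operatorname{Iso}(Q)$. A *model* $M=(Q,b,r)$ has reward $r(x,a)$ and generators
$$\mathcal L^a=\tfrac12\Delta_Q+b(\cdot,a)\cdot\nabla .$$
The vector field $b$ differs from the Itô drift by a term independent of $a$. Through the embedding, we regard $M$ as a vector-valued function on $\mathcal S\times\mathcal A$, and we write $M_a=M(\cdot,a)$.

**Definition 2.1 (Regularity classes).** For an integer $\ell\ge1$, let $\mathcal Q_\ell$ be the set of smooth $Q$ with $K^{-1}\le Q\le K$ and $\max_{j\le\ell}\|\nabla^jQ\|_\infty\le K$. No bound is placed on higher derivatives. Let $\mathcal M_\ell$ be the set of models with $Q\in\mathcal Q_\ell$ whose $b$ and $r$ are bounded by $K$ and $K$-Lipschitz in $(x,a)$.

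**Value-Preserving Structure.** We use the commutation condition of Zhang, Yu and Lan (2026), without requiring regularity of the action maps.

**Definition 2.2 (Structure and quotient dimension).** A *value-preserving structure* of $M$ is a group $G$ of diffeomorphisms of $\mathcal S$, together with maps $h_g:\mathcal A\to\mathcal A$, such that
$$\mathcal L^a(f\circ g)=(\mathcal L^{h_g(a)}f)\circ g,\qquad r(gx,h_g(a))=r(x,a)\tag{1}$$
for all $g,x,a$ and all smooth $f$. It has *quotient dimension at most $D$* if, for every $t\in(0,1]$, some union of at most $Kt^{-D}$ orbits is $t$-dense in $\mathcal S$.

The guiding example is a compact Lie group whose principal orbits have dimension $d-D$. For $D\in\{1,\dots,d\}$, let $\mathcal M^{\rm all}_{\ell,D}$ consist of the models in $\mathcal M_\ell$ with a structure of quotient dimension at most $D$. Let $\mathcal M^{\rm aff}_{\ell,D}$ be the subclass in which every $h_g$ is affine. The state maps are unrestricted in both classes. We take $K$ large enough in terms of $\mathcal S$ and $m$. In particular, the trivial group then gives $\mathcal M^{\rm aff}_{\ell,d}=\mathcal M_\ell$.

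**Learning from One Trajectory.** Fix a discount rate $\beta>0$. For a Borel policy $\pi:\mathcal S\to\mathcal A$, let
$$V^\pi(x)=\mathbb E_x\int_0^\infty e^{-\beta t}r(s_t,\pi(s_t))\,dt,\qquad V^\star=\sup_\pi V^\pi,\qquad \operatorname{Sub}_M(\pi)=\int(V^\star-V^\pi)\,dx .$$
The trajectory starts from $s_0\sim dx$ and is never reset. The learner observes $s_t$ and the noisy cumulative reward $dY_t=r(s_t,a_t)\,dt+dW'_t$, where $W'$ is an independent Brownian motion. It chooses $a_t$ as a progressively measurable function of its observations and its own randomness; the resulting law is defined by Girsanov's theorem. At time $T$ it returns a policy $\hat\pi$. The minimax risk of a class $\mathcal C$ is
$$\mathcal R_T(\mathcal C)=\inf_{\text{learners}}\ \sup_{M\in\mathcal C}\ \mathbb E\operatorname{Sub}_M(\hat\pi).$$

**Conventions.** Fix a small $\theta\in(0,1/2]$. Constants $c,C>0$ depend only on $\mathcal S,m,K,\beta,\ell,\theta$. The accuracy $\varepsilon$ is smaller than a constant $\varepsilon_0$. We write $u\preceq v$ if $u\le C\varepsilon^{-C'\theta}v$ for an absolute constant $C'$. This notation absorbs powers of $\log(1/\varepsilon)$.

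## 3 Rigidity and Reduction for Unknown Value-Preserving Structure

We show that approximate knowledge of $Q$ in a weak norm reduces the search over all structures to a finite one.

### 3.1 From the Diffusion Matrix to a List of Transformations

Comparing principal symbols in (1) gives $G\subset\operatorname{Iso}(Q)$. Each $g$ therefore commutes with $\Delta_Q$, and (1) is equivalent to
$$g^*M_{h_g(a)}=M_a,\tag{2}$$
where $g^*$ is the pullback of tensor fields.

The group $\operatorname{Iso}(Q)$ is finite-dimensional (Myers and Steenrod, 1939). However, an estimate of $Q$ will typically have no nontrivial isometries. We therefore need a version of this fact that is stable under estimation error. Put
$$\mathbf c(Q)=(\rho_QQ,\rho_Q),\qquad \|e\|_-=\sup\Big\{\Big|\int ef\,dx\Big|:\|f\|_{W^{1,1}}\le1\Big\}\le\|e\|_\infty .$$
The *width* of $\mathcal V\subset\mathcal Q_1$ is $\sup_{Q,Q'\in\mathcal V}\|\mathbf c(Q)-\mathbf c(Q')\|_-$.

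**Theorem 3.1 (Stable rigidity).** If $\mathcal V\subset\mathcal Q_1$ has width at most $\eta\in(0,1]$, then $\bigcup_{Q\in\mathcal V}\operatorname{Iso}(Q)$ can be partitioned into at most $(C/\eta)^C$ classes such that
$$\sup_x\operatorname{dist}(gx,g'x)\le C\eta^{1-\theta}$$
whenever $g$ and $g'$ lie in the same class.

No spectral gap is assumed, and the isometry group may vary arbitrarily over $\mathcal V$. The proof uses an eigenfunction embedding in the spirit of Bérard, Besson and Gallot (1994). Stability of eigenspaces under negative Sobolev perturbations was proved for weighted Laplacians by Chaubet and Divol (2025).

### 3.2 From Transformations to Small Model and Policy Classes

**Theorem 3.2 (Finite reduction).** Let $\mathcal V\subset\mathcal Q_\ell$ have width at most $C\varepsilon\log(1/\varepsilon)$, and let $\mathcal N=\{M\in\mathcal M^\bullet_{\ell,D}:Q\in\mathcal V\}$. Put $q=0$ for $\bullet=\rm aff$ and $q=m$ for $\bullet=\rm all$. There are a finite set $\mathcal F\subset\mathcal N$ and a finite set $\Pi$ of $\mathcal A_\varepsilon$-valued policies with
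$$\log|\mathcal F|\preceq\varepsilon^{-(D+m)/2},\qquad\log|\Pi|\preceq\varepsilon^{-D}+\varepsilon^{-q},$$
such that every $M\in\mathcal N$ satisfies
$$\min_{F\in\mathcal F}\|M-F\|_\infty\preceq\sqrt\varepsilon,\qquad\min_{\pi\in\Pi}\operatorname{Sub}_M(\pi)\preceq\varepsilon .$$
The same holds with $q=0$ if $\mathcal N$ is the set of models in $\mathcal M_1$ that share one given structure of quotient dimension at most $D$.

The two accuracies differ because transporting a policy uses only $g$, while transporting a drift uses its derivative.

## 4 Our NGSD Algorithm

NGSD estimates $\mathbf c(Q)$, forms the classes of Theorem 3.2, and selects a policy. Appendix A lists the steps.

**Learning the Noise Geometry from Data.** One pass over the state space gives an interpolant of $Q$ with error $\delta^\ell$. A second pass estimates local integrals of the residual, using the diffusion's own short increments as an importance sampler. This adapts the classical control-variate method of Monte Carlo integration.

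**Theorem 4.1 (Weak recovery at the cover time).** Let $M\in\mathcal M_\ell$ and $\delta\le c$. From any initial state, playing a fixed action for time $C\delta^{2-d}\log(1/\delta)$ yields an estimate $\hat{\mathbf c}$ such that
$$\|\hat{\mathbf c}-\mathbf c(Q)\|_-\le C\delta^{\ell+1}\log(1/\delta)$$
with probability at least $1-\delta^{\ell+1}$.

This duration is of the order of the Brownian cover time (Dembo, Peres and Rosen, 2003). Guillaume (2026) shows that capacity likewise governs the recovery of a domain's topology from a Brownian path.

**Policy Selection with a Coarse Model.** We choose a model from $\mathcal F$ by pairwise tests, following Yatracos (1985). We then evaluate every policy by a doubly robust formula, whose bias is quadratic in the model error. This is a diffusion analogue of the evaluation method of Kallus and Uehara (2022), used for policy learning as in Athey and Wager (2021).

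**Theorem 4.2 (Policy selection).** Let $\mathcal F\subset\mathcal M_1$ be finite, and let $\Pi$ be a finite set of $\mathcal A_\varepsilon$-valued policies. Suppose $M\in\mathcal M_1$ and $\min_{F\in\mathcal F}\|M-F\|_\infty\le\zeta$ for a known $\zeta\preceq\sqrt\varepsilon$. From any initial state, an experiment of duration
$$C\varepsilon^{-2}\Big(\varepsilon^{-m/2}\log\frac{|\mathcal F|}{\varepsilon}+\varepsilon^{-m}\log\frac{|\Pi|}{\varepsilon}\Big)$$
returns $\hat\pi\in\Pi$ such that $\operatorname{Sub}_M(\hat\pi)-\min_{\pi\in\Pi}\operatorname{Sub}_M(\pi)\preceq\varepsilon$ with probability at least $1-2\varepsilon$.

## 5 Guarantees of NGSD

The exponents $\kappa^0,\kappa^{\rm aff},\kappa^{\rm all}$ are those in the table of Section 1. All proofs are in Appendix D.

**Exact and approximate structure.** One learner covers all the classes, and the true system need not have an exact symmetry.

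**Theorem 5.1 (Adaptive upper bound).** For every $\theta>0$ and $T\ge2$, there is a learner depending only on $\mathcal S,m,K,\beta,\theta,T$ with the following property. For all $\ell\ge1$, $1\le D\le d$, $\bullet\in\{\rm aff,all\}$ and $M\in\mathcal M_\ell$,
$$\mathbb E\operatorname{Sub}_M(\hat\pi)\le CT^\theta\Big(T^{-1/\kappa^\bullet}+\inf_{M'\in\mathcal M^\bullet_{\ell,D}}\|M-M'\|_\infty\Big).$$
A learner that is given a structure of $M\in\mathcal M_1$ of quotient dimension at most $D$ can achieve $CT^{\theta-1/\kappa^0}$.

**Optimality.** Each term in the exponent reflects a separate obstruction.

**Theorem 5.2 (Lower bounds).** Let $\mathcal S$ be the flat torus $\mathbb T^d$, and let $T$ be large.

1. $\mathcal R_T(\mathcal M^{\rm aff}_{\ell,D})\ge cT^{-1/(D+m+2)}$, even if $Q$, $b$, $G$ and the maps $h_g$ are given.
2. $\mathcal R_T(\mathcal M^{\rm all}_{\ell,D})\ge cT^{-1/(\min(m,d)+m+2)}$, even if $Q$, $b$ and $G$ are given.
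3. $\mathcal R_T(\mathcal M^{\rm aff}_{\ell,D})\ge cT^{-(\ell+1)/(d-2)}$, even if $b=0$, every $h_g$ is the identity, and rewards are observed without noise.

Since $\mathcal M^{\rm aff}_{\ell,D}\subset\mathcal M^{\rm all}_{\ell,D}$, the two theorems combine as follows.

**Corollary 5.3 (The price of discovery).** On $\mathbb T^d$,
$$\mathcal R_T(\mathcal M^\bullet_{\ell,D})=T^{-1/\kappa^\bullet+o(1)} .$$
With affine action maps, the known-structure exponent is attainable if and only if $d-2\le(\ell+1)(D+m+2)$. With arbitrary action maps, it is attainable if and only if, in addition, $\min(m,d)\le D$.

With affine action maps, an unknown structure with $D<d$ always improves on the unstructured exponent $d+m+2$. With arbitrary action maps and $m\ge d$, it gives no worst-case improvement.

## 6 Conclusion

We determined the minimax exponent for learning a controlled diffusion with unknown nonlinear value-preserving structure. It is the largest of three costs: solving the quotient problem, locating the transformations in regions that the path misses, and matching actions along orbits. Discovery is free exactly when the first cost dominates.

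## Appendix A Algorithm

A *run* with parameters $(\ell,D,\bullet,\varepsilon)$ consists of four steps.

1. Obtain $\hat{\mathbf c}$ from Theorem 4.1 with $\delta=\varepsilon^{1/(\ell+1)}$.
2. Set $\mathcal V=\{Q'\in\mathcal Q_\ell:\|\mathbf c(Q')-\hat{\mathbf c}\|_-\le C\varepsilon\log(1/\varepsilon)\}$, with $C$ large.
3. Form $\mathcal F$ and $\Pi$ by Theorem 3.2.
4. Return the policy selected by Theorem 4.2.

NGSD divides the first half of its time equally among all runs with $\ell,D\le d$, either value of $\bullet$, and dyadic $\varepsilon\in[1/T,\varepsilon_0]$. A run that exhausts its time or meets an empty set returns a constant policy. In the second half, NGSD compares the returned policies by executing them, as described in Appendix D.5.

## Appendix B Standard Estimates Used in the Proofs

Let $L=\frac12\Delta_Q+v\cdot\nabla$, where $Q\in\mathcal Q_1$ and $v$ is Borel with $|v|\le K$. The following classical estimates are uniform over such $L$.

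**(E1)** (Aronson, 1968.) The transition density is at most $Ct^{-d/2}$ for $t\le3$, and at least $c$ for $1\le t\le3$. By Doeblin's argument, the invariant law satisfies $c\,dx\le\mu\le C\,dx$, and the law at time $t$ is within $Ce^{-ct}$ of $\mu$ in total variation.

**(E2)** (Gilbarg and Trudinger, 2001, Ch. 9; Krylov, 1980.) For $1<p<\infty$, we have $\|u\|_{W^{2,p}}\le C_p(\|Lu\|_p+\|u\|_p)$. Itô's formula holds for $u\in W^{2,p}$ with $p>d$. For bounded $f$, the equations $(\beta-L)u=f$ and $Lu=f-\mu(f)$ have solutions with $\|u\|_{W^{2,p}}\le C_p\|f\|_\infty$; the second bound uses (E1). In particular, these solutions are bounded in $C^{1,1-\theta}$.

**(E3)** (Giaquinta and Martinazzi, 2012, Ch. 7.) If $u,F,f$ are bounded by $C$ and $\operatorname{div}(\rho_QQ\nabla u)=\operatorname{div}F+f$, then $\|u\|_{W^{1,p}}\le C_p$ for all $p<\infty$.

**(E4)** (Arapostathis et al., 2012, Ch. 3.) The value $V^\star$ is the unique solution in $\bigcap_pW^{2,p}$ of
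$$\beta V-\tfrac12\Delta_QV=\max_a\{r+b\cdot\nabla V\},$$
and every Borel maximizer is an optimal policy.

**(E5)** (Aubin, 1998, Ch. 4.) The kernel of $\mathcal G=(1-\operatorname{div}\nabla)^{-1}$ and its gradient are bounded by $C\operatorname{dist}(x,y)^{1-d}$.

## Appendix C Limitations

The rates are sharp up to factors $T^{o(1)}$. NGSD enumerates exponentially large sets, so the results concern data rather than computation. The state is observed continuously and exactly. The noise is elliptic and independent of the action, whereas Zhang, Yu and Lan (2026) allow it to depend on the action.

If one requires $g\mapsto h_g$ to be a smooth group action, Theorem 5.1 and parts 1 and 3 of Theorem 5.2 place the exponent in $[\kappa^{\rm aff},\kappa^{\rm all}]$. This determines it whenever the endpoints agree, in particular for $m\le D$. We leave the other cases open.

## Appendix D Proof

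### D.1 Proof of Theorem 3.1

Fix $Q_1\in\mathcal V$. Write $\Delta=\Delta_{Q_1}$, $R_Q=(1-\Delta_Q)^{-1}$ and $R=R_{Q_1}$. Since $R_Q$ is a contraction on $L^p(\rho_Qdx)$, (E2) gives $\|R_Qf\|_{W^{2,p}}\le C_p\|f\|_p$. By Sobolev embedding, $R^k:L^2\to C^1$ is bounded for some $k=k(d)$.

Let $-\Delta u_j=\lambda_ju_j$ be an orthonormal eigenbasis of $L^2(\rho_{Q_1}dx)$, and let $P_\Lambda$ project onto the eigenvalues $\lambda_j\le\Lambda$. Then $\|u_j\|_{C^1}\le C(1+\lambda_j)^k$. Comparison with the background metric in the min–max principle bounds the rank of $P_\Lambda$ by a constant depending on $\Lambda$.

*Step 1: comparing resolvents.* Let $\mathcal E_Q(u,v)=\int\rho_Q(Q\nabla u\cdot\nabla v+uv)\,dx$. For $Q\in\mathcal V$, put $u=R_Qf$ and $v=Rf'$. Then
$$\int\rho_{Q_1}(R_Qf-Rf)f'\,dx=(\mathcal E_{Q_1}-\mathcal E_Q)(u,v)+\int(\rho_Q-\rho_{Q_1})fv\,dx .$$
By Hölder's inequality, the products $\nabla u\otimes\nabla v$, $uv$ and $fv$ have $W^{1,1}$ norm at most $C_p\|f\|_{W^{1,p}}\|f'\|_{p/(p-1)}$. Duality gives
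$$\|(R_Q-R)f\|_p\le C_p\,\eta\,\|f\|_{W^{1,p}}.\tag{3}$$

*Step 2: a uniform embedding.* Put $\iota_t=e^{t\Delta}\iota$. Since $\|\Delta\iota\|_\infty\le C$, we have $\|\iota_t-\iota\|_\infty\le Ct$ and $\|\Delta(\iota_t-\iota)\|_\infty\le C$. For $t\le1$, (E2) bounds $\iota_t-\iota$ in $C^{1,1/2}$, and interpolation gives $\|\iota_t-\iota\|_{C^1}\le Ct^{1/3}$. The bound on $R^k$ also gives
$$\|(1-P_\Lambda)\iota_t\|_{C^1}\le C\sup_{\lambda>\Lambda}(1+\lambda)^ke^{-t\lambda}.$$
Choose $t$ small and then $\Lambda$ large, independently of $Q_1$. Then $P_\Lambda\iota_t$ inherits from $\iota$ the inequality $|P_\Lambda\iota_t(x)-P_\Lambda\iota_t(y)|\ge c\operatorname{dist}(x,y)$. Its coefficients in the eigenbasis are bounded, so
$$\operatorname{dist}(x,y)\le C\max_{\lambda_j\le\Lambda}|u_j(x)-u_j(y)|.\tag{4}$$

*Step 3: isometries act almost linearly.* Let $g\in\operatorname{Iso}(Q)$ with $Q\in\mathcal V$, and let $\lambda_j\le\Lambda$. The map $g$ is uniformly bi-Lipschitz, and composition with $g$ commutes with $R_Q$. With $\alpha_j=(1+\lambda_j)^{-1}$, this gives
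$$(R-\alpha_j)(u_j\circ g)=(R-R_Q)(u_j\circ g)+\big((R_Q-R)u_j\big)\circ g .$$
Put $z=(1-P_{2\Lambda})(u_j\circ g)$. The projection commutes with $R$ and is bounded on every $L^p$, so (3) yields $\|(R-\alpha_j)z\|_p\le C_p\eta$.

On the range of $1-P_{2\Lambda}$, the spectrum of $R$ is at most $(1+2\Lambda)^{-1}$, while $\alpha_j\ge(1+\Lambda)^{-1}$. Hence $\|z\|_2\le C\eta$. Starting from this bound, finitely many applications of Sobolev embedding to $\alpha_jz=Rz-(R-\alpha_j)z$ give $\|z\|_p\le C_p\eta$ for each finite $p$. Since $z$ is $C$-Lipschitz, we obtain $\|z\|_\infty\le C_p\eta^{p/(p+d)}$. For large $p$ this is at most $C\eta^{1-\theta}$.

The coefficients of the functions $P_{2\Lambda}(u_j\circ g)$, $\lambda_j\le\Lambda$, form a bounded vector of bounded dimension. Classify $g$ by the cube of side $\eta$ containing this vector. Two maps in one class satisfy $\|u_j\circ g-u_j\circ g'\|_\infty\le C\eta^{1-\theta}$ whenever $\lambda_j\le\Lambda$. Now apply (4). ∎

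### D.2 Proof of Theorem 3.2

An isometry of any $Q\in\mathcal Q_1$ has bounded first derivative. It also has bounded second derivative, because in charts
$$\partial_{ij}g^k=\Gamma^l_{ij}\partial_lg^k-(\Gamma^k_{ab}\circ g)\,\partial_ig^a\partial_jg^b,$$
and the Christoffel symbols $\Gamma$ are bounded (compare Calabi and Hartman, 1970). Fix a structure for each $M\in\mathcal N$.

*Step 1: short words.* We use a metric form of the doubling argument of Babai and Szemerédi (1984). The uniform distance on $G$, measured in the metric $Q^{-1}$, is bi-invariant. Apply Theorem 3.1 to $\{Q\}$ with $\eta=c\varepsilon^2$. It shows that a subset of $G$ with pairwise distances greater than $\varepsilon$ has at most $2^n$ elements, where $n=\lceil C\log(1/\varepsilon)\rceil$.

Start with $E=\{\mathrm{id}\}$. While some $g\in G$ is farther than $\varepsilon$ from $E^{-1}E$, replace $E$ by $E\cup Eg$. Each step doubles $|E|$ and preserves separation, so there are at most $n$ steps. List the chosen elements and their inverses as $g_1,\dots,g_{2n}$, padding with the identity. Every element of $G$ is then within $\varepsilon$ of a word $g_w$ of length at most $2n$ in these elements. All words below have at most this length.

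*Step 2: signatures.* For $t\in\{\varepsilon,\sqrt\varepsilon\}$, record the following data for $M$:

- the class of each $g_i$ in the partition that Theorem 3.1 provides for $\mathcal V$;
- maps $\hat h_i:\mathcal A_t\to\mathcal A_t$ with $|\hat h_i-h_{g_i}|\le Ct$;
- at most $Kt^{-D}$ points $z_j$, taken from a fixed $t$-net of $\mathcal S$ of size $O(t^{-d})$, whose orbits together are $Ct$-dense.

We call these data the *signature* of $M$. If $h_{g_i}$ is affine, we round its coefficients before rounding its values, which leaves $(C/t)^{m(m+1)}$ possibilities for $\hat h_i$. If the structure is given, we use the same $g_i$ and $\hat h_i$ for all models and omit the first item. In every case, the logarithm of the number of signatures is $\preceq t^{-D}+t^{-q}$.

Suppose $M$ and $M'$ have the same signature, with generators $g_i$ and $g_i'$. Replace the letters of a word one at a time. Every prefix belongs to $G$ and so is uniformly Lipschitz, and the errors therefore add. Interpolating with the bound on second derivatives gives
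$$\|g_w-g'_w\|_\infty\preceq\varepsilon,\qquad\|g_w-g_w'\|_{C^1}\preceq\sqrt\varepsilon .\tag{5}$$
By (2), $\|g_i^*M_{\hat h_i(a)}-M_a\|_\infty\le Ct$ for $a\in\mathcal A_t$. Pullback by elements of $G$ is uniformly bounded, so these errors also add. Writing $\hat h_w$ for the corresponding word in the $\hat h_i$, we get
$$\|g_w^*M_{\hat h_w(a)}-M_a\|_\infty\preceq t\qquad(a\in\mathcal A_t).\tag{6}$$
The same holds for $M'$ and $g'_w$.

*Step 3: models.* Take $t=\sqrt\varepsilon$. Add to the signature the values $M(z_j,a)$, $a\in\mathcal A_t$, rounded to precision $t$. The logarithm of the number of extended signatures is $\preceq t^{-D-m}$. Let $\mathcal F$ contain one model for each extended signature that occurs.

Suppose $M$ and $M'$ share an extended signature. Given $x$, choose $w,j$ with $\operatorname{dist}(g_wx,z_j)\le Ct$. By (5) and the Lipschitz bounds, $M(g_wx,a)$ and $M'(g'_wx,a)$ differ by $\preceq t$ for every $a\in\mathcal A_t$. The derivatives of $g_w$ and $g_w'$ at $x$ also differ by $\preceq t$. Hence the two pullbacks in (6) differ by $\preceq t$ at $x$, and $|M(x,a)-M'(x,a)|\preceq t$ on $\mathcal A_t$. The Lipschitz bound extends this to all of $\mathcal A$.

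*Step 4: policies.* Take $t=\varepsilon$, and put
$$H=r+b\cdot\nabla V^\star,\qquad\operatorname{gap}(x,a)=\max_{a'}H(x,a')-H(x,a).$$
By (E2) and (E4), this gap is uniformly $(1-\theta)$-Hölder in $x$ and Lipschitz in $a$. Applying (2) to $g$ and $g^{-1}$ shows that $g^*$ preserves the set $\{M_a:a\in\mathcal A\}$. Uniqueness in (E4) then gives $V^\star\circ g=V^\star$, and $\max_aH$ is invariant as well. Thus (6) implies
$$|\operatorname{gap}(g_wx,\hat h_w(a))-\operatorname{gap}(x,a)|\preceq\varepsilon .\tag{7}$$

Add to the signature actions $a_j\in\mathcal A_\varepsilon$ with $\operatorname{gap}(z_j,a_j)\le C\varepsilon$. The logarithm of the number of these extended signatures is $\preceq\varepsilon^{-D}+\varepsilon^{-q}$. For each one that occurs, fix a representative $M'$ and define $\pi(x)=\hat h_w(a_j)$, where $(w,j)$ is the first pair with $\operatorname{dist}(x,g'_wz_j)\le C\varepsilon$. Let $\Pi$ be the set of these Borel policies.

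For any $M$ with that extended signature, (5) gives $\operatorname{dist}(x,g_wz_j)\preceq\varepsilon$. By (7) and Hölder continuity, $\operatorname{gap}(x,\pi(x))\preceq\varepsilon$ for all $x$. Let $\mathcal L^\pi$ denote the generator under $\pi$. Since $(\beta-\mathcal L^\pi)(V^\star-V^\pi)=\operatorname{gap}(\cdot,\pi(\cdot))$, we conclude that $\|V^\star-V^\pi\|_\infty\preceq\varepsilon$. ∎

### D.3 Proof of Theorem 4.1

**Lemma D.1 (What the path reveals).** For every $j\ge0$, the values $\nabla^jQ(s_t)$, $t>0$, can almost surely be computed from the observed path.

*Proof.* We have $d\langle s\rangle_t=Q(s_t)\,dt$, and $d\langle f(s),s\rangle_t=(Q\nabla f)(s_t)\,dt$ for smooth $f$. These semimartingales have bounded coefficients, so their brackets are almost sure limits along dyadic partitions. The densities are continuous and are recovered as left derivatives. Induct on $j$, taking $f$ to be an entry of $\nabla^jQ$. ∎

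Let $\{x_i\}$ be a maximal $\delta$-separated set, with Voronoi partition $\{U_i\}$. Take a smooth partition of unity $\chi_i\ge0$ with $\chi_i$ supported in $B(x_i,2\delta)$, $|\nabla\chi_i|\le C/\delta$ and $\int\chi_i\ge c\delta^d$. Put $\tilde\chi_i=\chi_i/\int\chi_i$. We call the multiples of $\delta^2$ *grid times*.

*Step 1: covering.* Let $N_i$ count the grid times in $[1,2]$ at which $s_t\in U_i$. By (E1), $\mathbb EN_i\ge c\delta^{d-2}$. The Markov property at the first such time gives
$$\mathbb E[N_i\mid N_i>0]\le1+\sum_{j\ge1}C\delta^d(j\delta^2)^{-d/2}\le C,$$
because $d\ge3$. Hence $\mathbb P(N_i>0)\ge c\delta^{d-2}$ from every initial state. By iteration and a union bound, a pass of duration $C\delta^{2-d}\log(1/\delta)$ visits every cell at a grid time, except with probability $\delta^{\ell+1}/3$. We make two passes.

*Step 2: interpolation.* Select one point of the first pass in each cell. Using Lemma D.1, choose $Q_0\in\mathcal Q_\ell$ whose derivatives of order less than $\ell$ are within $\delta^\ell$ of those of $Q$ at these points. By Taylor's theorem, $e=\mathbf c(Q)-\mathbf c(Q_0)$ satisfies
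$$|e|\le C\delta^\ell,\qquad|\nabla e|\le C\delta^{\ell-1}.$$
From now on, condition on the first pass. The values $e(s_t)$ are observable.

*Step 3: one sample per cell.* Let $\tau_i$ be the first grid time of the second pass with $s_{\tau_i}\in U_i$. For the analysis, continue this pass indefinitely. Work in a chart from a fixed finite atlas that contains $B(x_i,c)$. Let $\varpi$ be the density of $dx$ in this chart, and let $\gamma_i$ be the density of the Gaussian law with mean $s_{\tau_i}$ and covariance $\delta^2Q(s_{\tau_i})$. Define
$$f_i=\chi_i\,e\,\varpi/\gamma_i,\qquad\xi_i=f_i(s_{\tau_i+\delta^2}),\qquad\hat{\mathbf c}=\mathbf c(Q_0)+\sum_i\xi_i\tilde\chi_i .$$
On the support of $\chi_i$, we have $\gamma_i\ge c\delta^{-d}$ and $|\nabla\log\gamma_i|\le C/\delta$. Therefore $|f_i|\le C\delta^{d+\ell}$ and $\operatorname{Lip}f_i\le C\delta^{d+\ell-1}$. The mean of $f_i$ under $\gamma_i$ is exactly $\int\chi_ie\,dx$.

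In the chart, the process has bounded drift and the Lipschitz diffusion coefficient $Q^{1/2}$. Drop the drift and freeze this coefficient at $s_{\tau_i}$, keeping the same Brownian motion. By Itô's isometry, this changes the position after time $\delta^2$ by at most $C\delta^2$ in mean. Leaving the chart during this time has probability at most $C\delta^2$. Consequently, the conditional mean $\bar\xi_i$ of $\xi_i$ given the past at $\tau_i$ satisfies
$$\Big|\bar\xi_i-\int\chi_ie\,dx\Big|\le C\delta^{d+\ell+1}.\tag{8}$$

*Step 4: the error.* Put $Se=\sum_i(\int\chi_ie)\tilde\chi_i$ and $E=\sum_i(\xi_i-\bar\xi_i)\tilde\chi_i$. By (8), the error $\hat{\mathbf c}-\mathbf c(Q)$ equals $(Se-e)+E$ up to a term of supremum norm $C\delta^{\ell+1}$.

The operator $S$ is symmetric, and Poincaré's inequality gives $\|Sf-f\|_1\le C\delta\|\nabla f\|_1$. Hence $\|Se-e\|_-\le C\delta\|e\|_\infty\le C\delta^{\ell+1}$.

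For $E$, integration by parts gives $\|E\|_-\le C\|\mathcal GE\|_{C^1}$. Distinct cells have distinct grid times $\tau_i$, so each sample is complete by the time the next begins. In chronological order, the variables $\xi_i-\bar\xi_i$ are therefore martingale differences bounded by $C\delta^{d+\ell}$. By (E5),
$$|\mathcal G\tilde\chi_i(x)|+|\nabla\mathcal G\tilde\chi_i(x)|\le C(\delta+\operatorname{dist}(x,x_i))^{1-d}.$$
Thus $\mathcal GE(x)$ and $\nabla\mathcal GE(x)$ are martingale sums whose increments have predictable bounds. Whatever the order of the cells, the squares of these bounds sum to at most
$$C\delta^{2d+2\ell}\sum_i(\delta+\operatorname{dist}(x,x_i))^{2-2d}\le C\delta^{2\ell+2},$$
because $2d-2>d$. Apply Azuma's inequality at each point of a $\delta^{2\ell+2}$-net. Since $\|E\|_\infty\le C$, the function $\mathcal GE$ is bounded in $C^{1,1/2}$, and the estimate extends from the net to $\mathcal S$. We obtain $\|\mathcal GE\|_{C^1}\le C\delta^{\ell+1}\log(1/\delta)$, except with probability $\delta^{\ell+1}/3$. ∎

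We may take $Q_0$ from a countable dense set and round the $\xi_i$ to precision $\delta^{d+\ell+1}$. Then $\hat{\mathbf c}$ takes countably many values, so all later choices that depend on it are measurable.

### D.4 Proof of Theorem 4.2

For a finite set $\mathcal A'\subset\mathcal A$, a bar denotes the average over $a\in\mathcal A'$, and $\mu_{\mathcal A'}$ is the invariant law of $\bar{\mathcal L}$. Put $Z=(Z^0,Z^1)$, where $Z^0=(1,Q,\Delta_Q\iota)$ and $Z^1=(b,r)$.

**Lemma D.2 (Simultaneous linear measurements).** Let $\pi_j:\mathcal S\to\mathcal A'$ and vector-valued functions $\psi_j$ with $|\psi_j|\le1$ be given Borel maps, for $j\le n$. For $T_1\ge1$, an experiment of duration $T_1$ estimates all the numbers
$$\int\psi_j(x)\cdot Z(x,\pi_j(x))\,d\mu_{\mathcal A'}(x)$$
within $C\sqrt{|\mathcal A'|\log(n/\varepsilon)/T_1}$, with probability at least $1-\varepsilon$.

*Proof.* By Lemma D.1, the learner observes $Z^0(s_t)$. It therefore also observes $\mathbf Y_t=(s_t-\frac12\int_0^t\Delta_Q\iota(s_{t'})\,dt',\,Y_t)$. This process has drift $Z^1(s_t,a_t)$, and its martingale part has bracket density at most $C$.

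Put $k=|\mathcal A'|$ and fix one pair $(\pi,\psi)$, with $\psi=(\psi^0,\psi^1)$. Smooth $\psi^0$ and $\psi^1\mathbf 1\{\pi=a\}$ with the background heat kernel, obtaining $\Psi^0$ and $\Psi_a$. Then $|\Psi^0|\le1$ and $\sum_a|\Psi_a|\le1$. Since $\mu_{\mathcal A'}\le C\,dx$, a short enough smoothing time changes the target by at most $1/T_1$, uniformly in $M$.

Draw a fresh uniform action from $\mathcal A'$ every $\tau$ units of time, where $\tau$ will be chosen below. The estimate is
$$\hat I=\frac1{T_1}\int_0^{T_1}\big(\Psi^0\cdot Z^0(s_t)\,dt+k\,\Psi_{a_t}(s_t)\cdot d\mathbf Y_t\big).$$
The integrand has drift $u(s_t,a_t)$, where $u=\Psi^0\cdot Z^0+k\Psi_a\cdot Z^1$. Here $|\bar u|\le C$, and $\mu_{\mathcal A'}(\bar u)$ is the smoothed target. By (E2), solve $\bar{\mathcal L}v=\bar u-\mu_{\mathcal A'}(\bar u)$ with $\|v\|_{C^{1,1/2}}\le C$. Itô's formula gives
$$T_1\big(\hat I-\mu_{\mathcal A'}(\bar u)\big)=v(s_{T_1})-v(s_0)+\int_0^{T_1}e_1(s_t,a_t)\,dt+\mathsf N_{T_1}.$$
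In this identity $e_1=u-\bar u-(b-\bar b)\cdot\nabla v$, and $\mathsf N$ is a continuous martingale with $d\langle\mathsf N\rangle_t\le C(1+k^2|\Psi_{a_t}(s_t)|^2)\,dt$.

Put $e_2=k^2|\Psi_a|^2-k\sum_{a'}|\Psi_{a'}|^2$. Both $e_1$ and $e_2$ have zero average over actions. Both are bounded in $C^{1/2}$ by a number $\Lambda$ that does not depend on $M$. Freezing the state at the start of each interval of length $\tau$ turns their integrals into sums of martingale differences. Hence
$$\mathbb E\Big|\int_0^{T_1}e_i(s_t,a_t)\,dt\Big|\le C\Lambda\big(T_1\tau^{1/4}+\sqrt{T_1\tau}\big).$$
Choose $\tau$ so small that, with probability $1-\varepsilon/2$, these integrals are at most one in absolute value for all $n$ pairs. On that event, $\langle\mathsf N\rangle_{T_1}\le CkT_1$. The exponential martingale inequality and a union bound complete the proof. ∎

Fix a policy $\pi$, and write $b^\pi=b(\cdot,\pi(\cdot))$ and $r^\pi=r(\cdot,\pi(\cdot))$. Define
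$$\mathcal B(u,v)=\int\Big(\tfrac12Q\nabla u\cdot\nabla v-v\,b^\pi\cdot\nabla u+\beta uv\Big)\rho_Q\,dx .$$
Let $\mathcal B_0$ be the same form with $\beta=0$ and drift $\bar b$. Write $\mu_{\mathcal A'}=\phi\rho_Qdx$, and let $\nu\rho_Qdx$ be the discounted occupation measure of $\pi$ started from $dx$. Then, for all test functions $u$ and $v$,
$$\mathcal B(V^\pi,v)=\int r^\pi v\rho_Q\,dx,\qquad\mathcal B(u,\nu)=\int u\,dx,\qquad\mathcal B_0(u,\phi)=0.\tag{9}$$
By (E1), $c\le\phi\le C$. Also $0\le\nu\le C$, because $dx$ is at most $C$ times the invariant law under $\pi$. By (E3), both functions are bounded in every $W^{1,p}$. Hats denote the same objects for a second model $\hat M\in\mathcal M_1$.

**Lemma D.3 (Stability).** Let $\sigma^2=\int\max_a|M-\hat M|^2dx$ and $\omega=\hat\nu/\hat\phi$. Then
$$\|V^\pi-\hat V^\pi\|_{H^1}\le C\sigma,\qquad\|\omega\phi-\nu\|_{H^1}\le C\sigma^{1-\theta}.$$

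*Proof.* Let $\phi^\pi\rho_Qdx$ be the invariant law under $\pi$. The function $\phi^\pi$ obeys the same bounds as $\phi$. In particular, multiplication by it is bounded on $H^1$. Integrating $\mathcal L^\pi(u^2)$ against this law gives
$$\mathcal B(u,u\phi^\pi)=\int\big(\tfrac12Q\nabla u\cdot\nabla u+\beta u^2\big)\phi^\pi\rho_Q\,dx\ge c\|u\|_{H^1}^2 .$$
So $u\mapsto\mathcal B(u,\cdot)$ is bounded below from $H^1$ to $H^{-1}$. It is a compact perturbation of an isomorphism, and so has index zero. Hence this operator and its transpose have inverses of norm at most $C$.

The same argument and Poincaré's inequality bound $\mathcal B_0$ below modulo constants. Its transpose therefore has kernel $\mathbb R\phi$, and the closed range theorem gives
$$\inf_{t\in\mathbb R}\|v-t\phi\|_{H^1}\le C\|\mathcal B_0(\cdot,v)\|_{H^{-1}}.$$

The coefficients of the hatted and unhatted forms differ by at most $C\sigma$ in $L^2$ and by at most $C$ in $L^\infty$. They therefore differ by at most $C\sigma^{1-\theta}$ in $L^{2/(1-\theta)}$. Subtract the two versions of (9). Since $\hat V^\pi$ is bounded in $C^1$, and $\hat\nu,\hat\phi$ are bounded in $W^{1,2/\theta}$, Hölder's inequality yields
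$$\|V^\pi-\hat V^\pi\|_{H^1}\le C\sigma,\qquad\|\nu-\hat\nu\|_{H^1}+\|\hat\phi-t\phi\|_{H^1}\le C\sigma^{1-\theta}$$
for some $t$. Both invariant laws have mass one, so $|t-1|\le C\sigma^{1-\theta}$. Finally, $\omega\phi-\nu=\omega(\phi-\hat\phi)+(\hat\nu-\nu)$, and multiplication by $\omega$ is bounded on $H^1$. ∎

*Step 1: choosing a model.* We may assume $\zeta\ge\sqrt\varepsilon$. Take $\mathcal A'=\mathcal A_{\sqrt\varepsilon}$. For $F_i,F_j\in\mathcal F$, let $\pi_{ij}(x)$ maximize $|F_i-F_j|(x,\cdot)$ over $\mathcal A'$, and put
$$d_{ij}^2=\int|F_i-F_j|^2(x,\pi_{ij}(x))\,dx,\qquad\Theta_{ij}=\int\langle F_i-F_j,F_i-M\rangle(x,\pi_{ij}(x))\,d\mu_{\mathcal A'} .$$
The integrand of $\Theta_{ij}$ is linear in $Z$, with known bounded coefficients. By Lemma D.2, time $C\varepsilon^{-2-m/2}\log(|\mathcal F|/\varepsilon)$ gives estimates $\hat\Theta_{ij}$ that are all within $\varepsilon$, with probability $1-\varepsilon$.

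Let $F_*\in\mathcal F$ satisfy $\|F_*-M\|_\infty\le\zeta$. By (E1), there is a constant $C_1$ with
$$\Theta_{*j}\le C_1\zeta d_{*j},\qquad\Theta_{i*}\ge c\,d_{i*}^2-C_1\zeta d_{i*}.$$
Choose $\hat M=F_i$ such that $\hat\Theta_{ij}\le C_1\zeta d_{ij}+\varepsilon$ for all $j$. The model $F_*$ passes this test. Any model that passes satisfies $c\,d_{i*}^2\le2C_1\zeta d_{i*}+2\varepsilon$, and hence $d_{i*}\le C\zeta$. The Lipschitz bound in $a$ now gives $\sigma\le C\zeta\preceq\sqrt\varepsilon$.

*Step 2: evaluating policies.* Condition on $\hat M$, and now take $\mathcal A'=\mathcal A_\varepsilon$. For each $\pi\in\Pi$, the learner computes $\omega$ and $\hat V^\pi$ from $\hat M$. Let $\tilde V$ be a mollification of $\hat V^\pi$ at scale $\varepsilon$. By (E2), $\|\tilde V-\hat V^\pi\|_{C^1}\le C\sqrt\varepsilon$ and $\|\tilde V\|_{C^2}\le C\varepsilon^{-\theta}$. Using the true generator, reward and invariant law, define
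$$\tilde J(\pi)=\int\tilde V\,dx+\int\omega\,\big(r^\pi+\mathcal L^\pi\tilde V-\beta\tilde V\big)\,d\mu_{\mathcal A'}.$$
By (9), the second integral equals $\mathcal B(V^\pi-\tilde V,\omega\phi)$, while $\int(V^\pi-\tilde V)\,dx=\mathcal B(V^\pi-\tilde V,\nu)$. Lemma D.3 therefore gives
$$\Big|\tilde J(\pi)-\int V^\pi dx\Big|=\big|\mathcal B(V^\pi-\tilde V,\ \omega\phi-\nu)\big|\preceq\varepsilon .$$

Extend $\tilde V$ to a tubular neighborhood of $\mathcal S$, constant along normals. The chain rule gives
$$\mathcal L^a\tilde V=\tfrac12\operatorname{tr}(Q\nabla^2\tilde V)+(\tfrac12\Delta_Q\iota+b)\cdot\nabla\tilde V .$$
So the second integrand in $\tilde J$ is linear in $Z$, with known coefficients of size at most $C\varepsilon^{-\theta}$. By Lemma D.2, time $C\varepsilon^{-2-m}\log(|\Pi|/\varepsilon)$ suffices to estimate every $\tilde J(\pi)$ within $\varepsilon^{1-\theta}$, with probability $1-\varepsilon$. Return the policy with the largest estimate. ∎

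### D.5 Proof of Theorem 5.1

If $\ell>d$, replace $\ell$ by $d$. This enlarges the classes and leaves the exponents unchanged. If $\bullet=\rm all$ and $m>d$, replace the class by $\mathcal M^{\rm aff}_{\ell,d}=\mathcal M_\ell$, which has the same exponent $d+m+2$.

*One run.* Suppose $\|M-M'\|_\infty\le\varepsilon$ for some $M'=(Q',b',r')\in\mathcal M^\bullet_{\ell,D}$. By Theorem 4.1, $Q'\in\mathcal V$ with probability at least $1-\varepsilon$. Theorem 3.2 then applies to $M'$. The first bound of Lemma D.3 gives $|\operatorname{Sub}_M(\pi)-\operatorname{Sub}_{M'}(\pi)|\le C\varepsilon$ for every $\pi$. Thus the approximation conclusions of Theorem 3.2 also hold for $M$.

By Theorem 4.2, the run returns a policy with suboptimality $\preceq\varepsilon$, except with probability $3\varepsilon$. Suboptimality is bounded, so its expectation is also $\preceq\varepsilon$. The duration is
$$\preceq\varepsilon^{-(d-2)/(\ell+1)}+\varepsilon^{-2-m-D/2}+\varepsilon^{-2-m}(\varepsilon^{-D}+\varepsilon^{-q})\preceq\varepsilon^{-\kappa^\bullet}.$$
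If the structure is given, omit the first two steps of the run and use the last assertion of Theorem 3.2. The duration is then $\preceq\varepsilon^{-\kappa^0}$. Since $\theta$ is arbitrary, this proves the final claim of the theorem.

*Adaptation.* There are $O(\log T)$ runs, and each receives time at least $cT/\log T$. Consider the run with the correct $\ell,D,\bullet$ and the least dyadic $\varepsilon$ satisfying
$$\varepsilon\ge T^{-1/\kappa^\bullet+C''\theta}+\inf_{M'}\|M-M'\|_\infty,$$
where $C''$ is a large absolute constant. If $\varepsilon>\varepsilon_0$ or $T$ is bounded, the claim is trivial. Otherwise this run finishes in its allotted time.

Let $\mu_0$ be the invariant law of a fixed action. To evaluate a returned policy $\pi$, play that action for time $C\log T$. Then play $\pi$ for time $C\log T$ and record the discounted observed reward. By (E1), the conditional mean of this record is within $C/T$ of $\int V^\pi d\mu_0$. The record is a bounded variable plus a Gaussian of bounded variance, so it is conditionally sub-Gaussian.

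Each candidate receives at least $cT/\log^2T$ evaluations. With probability $1-1/T$, all the averages are therefore accurate to $CT^{-1/2}\log^2T$. Return the candidate with the largest average. Since $V^\star-V^\pi\ge0$ and $c\,dx\le\mu_0\le C\,dx$, its suboptimality is at most $C$ times that of the best candidate, plus $CT^{-1/2}\log^2T$. Take expectations and rescale $\theta$. ∎

### D.6 Proof of Theorem 5.2

All our examples have $b=0$. The law of the state then does not depend on the actions, and (E1) gives
$$\operatorname{Sub}_M(\pi)\ge c\int\Big(\max_ar(x,a)-r(x,\pi(x))\Big)dx.\tag{10}$$
Throughout, $\varepsilon=1/n$ for a large integer $n$.

*Parts 1 and 2: the models.* Part 1 uses the usual bump construction for Lipschitz contextual bandits (see Slivkins, 2014). Part 2 hides a similar construction inside the action maps.

Take $Q=I$. Put $u=D$ in part 1 and $u=\min(m,d)$ in part 2, and let $x'=(x_1,\dots,x_u)$. Divide $\mathbb T^u$ into $n^u$ cubes $U_i$, and divide $\mathcal A$ into $J=(2n)^m$ cubes $A_j$. On $A_j$, let $t_j$ be a product of $m$ trapezoidal functions, each vanishing at the ends of its side and equal to one on the middle third. Set $t_j=0$ outside $A_j$. With $\varphi(y)=(\varepsilon/3-|y|_\infty)_+$, define
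$$\psi_{ij}(x,a)=t_j(a)\,\varphi(x'-y_{ij}(a)),\qquad r_\sigma=\sum_i\psi_{i\sigma_i},$$
where the maps $y_{ij}$ and the random assignment $\sigma$ are as follows.

In part 1, $y_{ij}$ is the center of $U_i$, and the $\sigma_i$ are independent and uniform on $\{1,\dots,J\}$. Translations of the last $d-D$ coordinates, with $h_g=\mathrm{id}$, form a structure of quotient dimension at most $D$.

In part 2, $\sigma$ is a uniform random injection. The first coordinate of $y_{ij}(a)$ is that of the center of $U_i$. For $2\le k\le u$, its $k$-th coordinate crosses the $k$-th side of $U_i$ linearly as $a_k$ crosses the middle third of the $k$-th side of $A_j$. It is constant before and after. The set of functions $\{r_\sigma(\cdot,a):a\in\mathcal A\}$ is then exactly
$$\{t\,\varphi(x'-y):\ t\in[0,1],\ y_1\in\varepsilon(\mathbb Z+\tfrac12),\ (y_2,\dots,y_u)\in\mathbb T^{u-1}\}.$$
Indeed, keep $a_2,\dots,a_m$ in their middle thirds to select $y$, and vary $a_1$ to select $t$. This set is invariant under translations of $x_2,\dots,x_d$. Hence maps $h_g$ satisfying (1) exist for these translations, and the quotient dimension is at most one.

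The summands of $r_\sigma$ are nonzero on disjoint sets of states in part 1, and on disjoint sets of actions in part 2. So $r_\sigma$ is $K$-Lipschitz in both cases.

*Parts 1 and 2: the information bound.* Let $S_i$ be the set of $x$ whose $x'$ lies in the concentric cube of side $\varepsilon/3$ inside $U_i$. On $S_i$, the best reward is at least $\varepsilon/6$, and every action outside the interior of $A_{\sigma_i}$ earns zero.

Fix $i$ and condition on the other coordinates of $\sigma$. Then $\sigma_i$ is uniform on a set $\mathcal J$ with at least $J/2$ elements. Let $\mathbb P_j$ be the law of the experiment when $\sigma_i=j$, and let $\mathbb P_0$ be its law with the $i$-th summand deleted. The state is uniform at every time, so Girsanov's theorem gives
$$\sum_{j\in\mathcal J}\operatorname{KL}(\mathbb P_0\|\mathbb P_j)=\tfrac12\,\mathbb E_0\int_0^T\sum_{j\in\mathcal J}\psi_{ij}(s_t,a_t)^2\,dt\le CT\varepsilon^{u+2}.$$
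Take $n=\lceil CT^{1/(u+m+2)}\rceil$ with $C$ large. By Pinsker's inequality, the total variation between $\mathbb P_0$ and $\mathbb P_j$ is at most $1/4$ on average over $\mathcal J$.

Let $f_j$ be the fraction of $S_i$ on which $\hat\pi$ lies in the interior of $A_j$. Since $\sum_jf_j\le1$, the average of $\mathbb E_jf_j$ is at most $2/J+1/4\le3/4$. Summing over $i$ in (10) gives Bayes risk at least $c\varepsilon$. This proves parts 1 and 2.

*Part 3.* Let $\delta=c_1T^{-1/(d-2)}$ and $n=\lceil C_2\delta^{-\ell-1}\rceil$. Choose at least $c\delta^{-d}$ disjoint closed balls $B_i$ of radius $\delta$, with centers $z_i$. Let $\chi$ be smooth, supported in the open unit ball, and equal to one on the ball of radius $1/2$. For independent uniform bits $\sigma_i$, put
$$\Psi_\sigma(x)=x+\frac\varepsilon2\,e_1\sum_i\sigma_i\,\chi\Big(\frac{x-z_i}\delta\Big),$$
where $e_1$ is the first coordinate vector. For large $C_2$, this map is close to the identity in $C^{\ell+1}$. It is therefore a diffeomorphism, and it maps each $B_i$ onto itself. Define
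$$Q_\sigma=(\nabla\Psi_\sigma)^{-1}(\nabla\Psi_\sigma)^{-\top},\qquad r_\sigma(x,a)=\varepsilon\,a_1\sin\big(2\pi n\,\Psi_\sigma(x)_1\big).$$
Conjugate the translations of $x_2,\dots,x_d$ by $\Psi_\sigma$. With $h_g=\mathrm{id}$, the resulting maps form a structure of quotient dimension at most one. Thus all these models belong to $\mathcal M^{\rm aff}_{\ell,D}$.

The process $\Psi_\sigma(s_t)$ is a flat Brownian motion with uniformly bounded density, and it meets $B_i$ exactly when $s_t$ does. After meeting $B_i$, it spends expected time at least $c\delta^2$ in the doubled ball during the next unit of time. Its total expected time there before $T+1$ is at most $CT\delta^d$. Hence it meets $B_i$ before time $T$ with probability at most $CT\delta^{d-2}$. For small $c_1$, this is at most $1/2$.

Two models that differ only in $\sigma_i$ have the same initial law and the same coefficients outside $B_i$. The laws of their experiments therefore coincide on the event that the path avoids $B_i$, with or without reward noise. On the concentric ball of radius $\delta/2$, their rewards are $\pm\varepsilon a_1\sin(2\pi nx_1)$. For any action, the two integrands in (10) sum to $\varepsilon|\sin(2\pi nx_1)|$. Since $n\delta$ is large, the two expected losses on this ball sum to at least $c\varepsilon\delta^d$.

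Averaging over $\sigma$ and summing over $i$ gives Bayes risk at least $c\varepsilon\ge cT^{-(\ell+1)/(d-2)}$. ∎
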